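# A Characterization of Attainable Counterfactual Risk Bounds in Stochastic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds for learning from logged bandit feedback differ in how they depend on the sample size $n$, the logging propensities and the complexity of the policy. This work determines which such bounds can hold. Fix any hypothesis class, any logging policy, and any proposed bound on the excess counterfactual risk that is concave in the context distribution. We prove that some learner attains the bound if and only if it passes an explicit test on shattered sets, up to a factor $O(\ln^2 n)$ and an additive $O(\ln^2 n/n)$. No overlap is assumed, and no constant depends on the number of actions. As consequences, a propensity-weighted Natarajan dimension gives the minimax risk of every pair of class and logging policy. Truncating this dimension gives the smallest possible coverage coefficient and characterizes learnability without overlap. We also obtain a dimension-free bound for linear policies that combines margin and propensity context by context.

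**Keywords:** contextual bandits, counterfactual risk, minimax rates, partial concept classes

## 1 Introduction

When a policy is learned from data collected by another policy, the rewards of rarely logged actions are hard to estimate. Counterfactual risk minimization handles this by clipping propensities at a level $p_{\min}$ and penalizing uncertain policies (Swaminathan and Joachims, 2015). London and Sandler (2019) gave a PAC-Bayesian analysis of the method. Wang, Mazoure, McCracken, Venuto and Durand then asked how far its dependence on $n$ and $p_{\min}$ could be improved.

Later work has given sharper bounds under weaker coverage conditions (Sakhi et al., 2023, 2024; Gabbianelli et al., 2024; Jin et al., 2025; Liu et al., 2026). These bounds typically multiply a complexity term by a coverage term. Lower bounds show that the product is needed for the worst problem with given values of the two terms (Kitagawa and Tetenov, 2018; Jin et al., 2025; Wan et al., 2026). They do not say what is possible for a given class and a given logging policy, or whether a bound of another shape could hold.

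The contribution of this work is a necessary and sufficient condition that answers both questions up to logarithmic factors. To our knowledge, it is the first such condition for off-policy learning. Foster et al. (2015) studied which adaptive regret bounds are achievable in full-information online learning. A recent characterization of offline bandits (arXiv:2612.44285) concerns convex classes of reward functions, whereas our rewards are unrestricted. Our closest technical predecessor is the theory of partial concept classes of Alon et al. (2021).

## 2 Contextual bandits

Let $\mathcal X$ be a countable context space and $\mathcal K$ a finite action space. No constant below depends on their sizes. An environment is a distribution $\mathcal D$ over pairs $(x,\rho)$, where $\rho:\mathcal K\to[0,1]$ is a reward function. We write $\mu$ for the law of $x$ and $r(x,k)=\mathbb E[\rho(k)\mid x]$.

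A policy $\pi$ plays action $k$ in context $x$ with probability $\pi(x,k)$. Its expected reward and counterfactual risk are
$$G(\pi)=\mathbb E_\mu\sum_k\pi(x,k)\,r(x,k),\qquad R(\pi)=1-G(\pi).$$
The hypothesis class $\mathcal H$ is any nonempty indexed family of maps $h:\mathcal X\to\mathcal K$.

## 3 Off-policy learning

**Assumption 1.** The history $\mathcal F_n=\{(x_i,k_i,y_i)\}_{i\le n}$ consists of independent records with $(x_i,\rho_i)\sim\mathcal D$, $k_i\sim\pi_0(x_i,\cdot)$ and $y_i=\rho_i(k_i)$. The logging policy $\pi_0$ is known.

The importance weight is $w(x,k)=1/\pi_0(x,k)\in[1,\infty]$, so zero propensities are allowed. We abbreviate $w_h(x)=w(x,h(x))$ and $r_h(x)=r(x,h(x))$.

A learner maps $\mathcal F_n$ to a policy $\hat\pi$, which need not belong to $\mathcal H$. The following result is representative of the existing guarantees.

**Theorem 3.1 (Gabbianelli et al., 2024).** *For finite $\mathcal H$ and $\gamma>0$, there is a learner such that, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
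$$R(\hat\pi)-R(h)\le O\Big(\frac{\ln(2|\mathcal H|/\delta)}{\gamma n}+\gamma\,\mathbb E_\mu\frac{r_h(x)}{\pi_0(x,h(x))+\gamma}\Big).$$

Tuning $\gamma$ gives the product form $\sqrt{\ln|\mathcal H|\cdot\mathbb E_\mu[r_hw_h]/n}$. Jin et al. (2025) obtain product bounds for infinite classes using the dimension of Natarajan (1989).

## 4 Attainable counterfactual risk bounds

A *guarantee* is a function $B(h,\mu)\in[0,\infty]$, which may also depend on $n$, $\pi_0$ and $\mathcal H$. It is *attainable* if one learner satisfies
$$\mathbb E\,R(\hat\pi)-R(h)\le B(h,\mu)\qquad\text{for all }\mathcal D\text{ and all }h\in\mathcal H .$$

A guarantee is *concave* if $\mu\mapsto B(h,\mu)$ is concave for every $h$. Constants and expectations under $\mu$ are concave, and concavity is preserved by sums, square roots and infima. This covers uniform bounds, second-moment bounds and margin bounds. It also covers optimally clipped bounds with a prior $\mathbb P$, such as
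$$\inf_{p_{\min}}\Big\{\mu\big(w_h>1/p_{\min}\big)+\sqrt{\frac{\ln(2/\mathbb P(h))}{n\,p_{\min}}}\Big\}.$$

**Cubes.** A *cube* consists of distinct contexts $z_1,\dots,z_d$, actions $a_i\ne b_i$, and *witnesses* $h_\sigma\in\mathcal H$ for $\sigma\in\{-1,1\}^d$. At $z_i$, the witness $h_\sigma$ plays $b_i$ if $\sigma_i=1$ and $a_i$ otherwise. We name the actions so that $\pi_0(z_i,b_i)\le\pi_0(z_i,a_i)$, and set $w_i=w(z_i,b_i)$.

The *weight* of the cube is $W=\sum_iw_i$. Its *value* under $\mu$ is
$$\mathrm{val}_n(\mu)=\sum_{i:\,\mu(z_i)>0}\min\Big\{\mu(z_i),\ \sqrt{\mu(z_i)\,w_i/n}\Big\}.$$
A guarantee *passes the cube test* if every cube and every finitely supported $\mu$ satisfy
$$\mathrm{val}_n(\mu)\le\max_\sigma B(h_\sigma,\mu).\tag{1}$$

### 4.1 Proposed results

Throughout, $n\ge8$ and $C$ denotes a universal constant.

**Theorem 4.1 (Characterization).** *For every hypothesis class, logging policy and guarantee $B$:*

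1. *if $B$ is attainable, then $30B$ passes the cube test;*
2. *if $B$ is concave and passes the cube test, then $C\ln^2n\cdot(B+1/n)$ is attainable.*

Part 1 is the classical argument of Assouad (1983). Part 2 says that, for concave guarantees, this argument finds every obstruction up to logarithms.

For bounds of the form $\sqrt{\mathbb E_\mu\psi/n}$, the criterion no longer involves $\mu$ or $n$. Such bounds can also be weighted by the rewards and clipped at no further cost.

**Theorem 4.2 (Coverage coefficients).** *Let $\psi_h:\mathcal X\to[1,\infty]$ satisfy $\psi_h\ge w_h$ for every $h$. For a cube, put $\psi_i=\max_\sigma\psi_{h_\sigma}(z_i)$.*

1. *Suppose that every cube satisfies*
$$\sum_iw_i\le\max_i\psi_i.\tag{2}$$
*Then one learner satisfies, for all $\mathcal D$, $h\in\mathcal H$ and $\tau\in[1,\infty)$,*
$$\mathbb E\,R(\hat\pi)-R(h)\le\mathbb E_\mu\big[r_h\mathbb I\{\psi_h>\tau\}\big]+C\ln^2n\sqrt{\frac{\mathbb E_\mu[r_h\psi_h\mathbb I\{\psi_h\le\tau\}]}{n}}+\frac1n.\tag{3}$$

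2. *Take any cube with all $\psi_i$ finite, let $Z=\sum_iw_i/\psi_i$, and let $n\ge Z\max_i\psi_i^2$. For every learner there are $\mathcal D$ and $h\in\mathcal H$ with*
$$\mathbb E\,R(\hat\pi)-R(h)\ge\frac1{30}\sqrt{\frac{Z\,\mathbb E_\mu\psi_h}{n}}.$$

A cube that violates (2) by a factor $c$ has $Z\ge c$. Condition (2) is therefore necessary up to a constant.

For $v\in[1,\infty]$, define the *weighted dimension* $\mathfrak d(v)$ as the supremum of $W$ over cubes with all $w_i\le v$, or zero if there is no such cube. It is at most $v$ times the Natarajan dimension.

**Corollary 4.3 (Weighted dimension).** *For every hypothesis class and logging policy:*

1. *The minimax excess risk $\mathcal R_n=\inf_{\hat\pi}\sup_{\mathcal D,h}[\mathbb E R(\hat\pi)-R(h)]$ satisfies*
$$\tfrac1{30}\min\big\{1,\sqrt{\mathfrak d(\infty)/n}\big\}\le\mathcal R_n\le C\ln^2n\,\sqrt{\mathfrak d(\infty)/n}.$$
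2. *Let $f(v)=\max\{v,\mathfrak d(v)\}$. Then (3) holds with $\psi_h=f(w_h)$. Conversely, let $\tilde f$ be nondecreasing with $\tilde f(v)\ge v$. If $\sqrt{\mathbb E_\mu\tilde f(w_h)/n}$ is attainable for all large $n$, then $\tilde f\ge f/900$.*
3. *Fix $v<\infty$. The excess risk can be driven to zero uniformly over all $(\mathcal D,h)$ with $w_h\le v$ almost surely if and only if $\mathfrak d(v)<\infty$.*

**Corollary 4.4 (Priors and margins).** *Inequality (3) holds in both of the following cases.*

1. *$\mathbb P$ is a prior on a countable class, and $\psi_h=w_h\log_2(2/\mathbb P(h))$.*
2. *$h_\theta(x)\in\arg\max_k\langle\theta,\xi(x,k)\rangle$, where $\theta$ and the features $\xi(x,k)$ lie in the unit ball of a Hilbert space, and $\psi_{h_\theta}=16\,w_{h_\theta}/\gamma_\theta^2$. Here $\gamma_\theta(x)$ is the gap between the two highest scores at $x$.*

### 4.2 Outline of proof

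Complete proofs are in Appendices A to D. The second part of Theorem 4.1 has four steps.

1. Concavity gives each $h$ a tangent to $B(h,\cdot)$ at the empirical context distribution. This tangent assigns a cost $\varphi_h(x)$ to each sampled context.
2. Take the hypotheses whose guarantee is at most $\lambda$, and erase each one wherever its cost exceeds $t$. The cube test forces the resulting partial policies to shatter only sets of weight at most $4n\lambda t$.
3. Extend these partial policies so that actions of weight about $2^j$ contribute entropy of order $n\lambda t\,2^{-j}$, up to logarithms. This cancels the factor $2^j$ in their variance. The extensions at levels $t$ and $2t$ differ on mass at most $\lambda/t$, so each link of a chain over $t$ costs about $\sqrt{(\lambda/t)\cdot\lambda t}=\lambda$.
4. Pairwise comparisons in the manner of Lepski (1990) select among the values of $\lambda$.

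The extension in step 3 adapts the halving argument of Alon et al. (2021) and the counting of shattered configurations in Alon et al. (1997). We apply it separately at each propensity level. Ghost samples and chaining are standard; see Audibert and Bousquet (2007) for their PAC-Bayesian use.

### 4.3 Discussion

The results compare with earlier bounds as follows.

- **The factor $1/p_{\min}$ cannot simply be dropped.** Equations 6 and 8 of Wang et al. omit it, although their Equations 29 and 34 retain it. Suppose two hypotheses disagree at a context, and the logging policy is induced by the prior $(p,1-p)$ with $p\le1/2$. A one-point cube then forces excess risk of order $\min\{1,(np)^{-1/2}\}$.

- **It need not multiply the complexity.** Suppose action 3 is logged with probability $p\le1/3$, and actions 1 and 2 share the rest equally. Let each hypothesis play action 3 when a fixed score exceeds a threshold, and otherwise follow a binary rule from a class of VC dimension $d$. At most one pair in a cube contains action 3, so $\mathfrak d(\infty)\le3d+1/p$. Product bounds give $d/p$.

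- **Margins can be used pointwise.** Corollary 4.4 gives the rate $n^{-1/2}$, up to logarithms, whenever $\mathbb E_\mu[w_{h_\theta}/\gamma_\theta^2]$ is finite. A bound with one margin level has the form $\mu(\gamma_\theta<\gamma)+O(1/(\gamma\sqrt n))$. Under the same condition, Markov's inequality turns that into $n^{-1/3}$.

Three features of Theorem 4.1 are unavoidable.

- **Concavity.** Take two constant hypotheses and uniform logging on two actions. Let $B=1/n$ when $\mu$ is uniform on $n$ contexts, and $B=1$ otherwise. Every cube has one context, so $B$ passes the test. Yet rewards that ignore the context force excess risk of order $n^{-1/2}$.

- **A logarithmic factor.** Take one context and $K=\lceil\sqrt n\rceil$ uniformly logged actions, all available in $\mathcal H$. Then $\mathfrak d(\infty)=K$, while Fano's inequality gives the standard lower bound of order $\sqrt{K\ln K/n}$.

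- **Leaving the class.** Take $6n$ contexts and let $\pi_0$ always play action 1. Let $\mathcal H$ contain the hypotheses that play action 1 on exactly $2n$ contexts and action 2 elsewhere. Always playing action 1 attains $B=\mu(h(x)=2)$. Now reward only action 1, with reward one, and let $\mu$ be uniform on a hidden random set of $2n$ contexts. At least half of this set is unseen, and any hypothesis covers at most $2/5$ of the unseen part on average. So every rule that outputs a posterior over $\mathcal H$ has average excess risk at least $0.3$ against a hypothesis with $B=0$.

## 5 Conclusion

Up to logarithms, a concave guarantee for off-policy learning is attainable unless a weighted cube refutes it. This determines the minimax risk and the best coverage coefficient of every class under every known logging policy.

The results hold in expectation and for deterministic comparators, and the learners are not computationally efficient. Where a product bound is already of the right order, earlier analyses can have smaller logarithmic factors. The optimal factor in Theorem 4.1 lies between $\sqrt{\ln n}$ and $\ln^2n$ in order. Determining it, and characterizing guarantees that depend arbitrarily on the rewards, remain open.

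## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

P. Assouad. Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences*, 1983.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

*Decision-entropy modulus: Sharp complexity characterizations for offline bandits.* arXiv:2612.44285.

D. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. In *NIPS*, 2015.

G. Gabbianelli, G. Neu, and M. Papini. Importance-weighted offline learning done right. In *ALT*, 2024.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Y. Jin, Z. Ren, Z. Yang, and Z. Wang. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. *Annals of Statistics*, 2025.

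T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 1990.

J. Liu, H. Qin, J. Liu, M. C. Chou, and J.-S. Pang. Offline policy learning with weight clipping and Heaviside composite optimization. arXiv:2601.12117, 2026.

B. London and T. Sandler. Bayesian counterfactual risk minimization. In *ICML*, 2019.

B. K. Natarajan. On learning sets and functions. *Machine Learning*, 1989.

O. Sakhi, P. Alquier, and N. Chopin. PAC-Bayesian offline contextual bandits with guarantees. In *ICML*, 2023.

O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In *NeurIPS*, 2024.

A. Swaminathan and T. Joachims. Counterfactual risk minimization: Learning from logged bandit feedback. In *ICML*, 2015.

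Y. Wan, Y. Li, and X. Wu. Pessimistic offline policy learning under general risk functionals: A distributional approach. arXiv:2605.15620, 2026.

J. Wang, B. Mazoure, G. McCracken, D. Venuto, and A. Durand. PAC-Bayesian analysis of counterfactual risk in stochastic contextual bandits.

## A Appendix

**Theorem A.1 (Hoeffding, 1963).** *If $\bar Y$ is the average of $m$ independent variables in $[0,b]$, then for $t>0$,*
$$\Pr\Big(\big|\sqrt{\bar Y}-\sqrt{\mathbb E\bar Y}\big|>t\Big)\le2e^{-mt^2/b}.$$

This is the relative-entropy form of Hoeffding's inequality combined with $\mathrm{kl}(p\|p')\ge(\sqrt p-\sqrt{p'})^2$.

**The value of a cube.** Given a cube of weight $W$, let $\nu_0(z_i)=w_i/W$. If some $w_i$ is infinite, let $\nu_0$ instead be the point mass at such a $z_i$. Direct substitution shows that, for $\alpha\in(0,1]$,
$$\nu\ge\alpha\nu_0\quad\Longrightarrow\quad\mathrm{val}_n(\nu)\ge\min\big\{\alpha,\sqrt{\alpha W/n}\big\}.\tag{4}$$

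**Reduction to a finite sample.** Let $m=\lfloor n/2\rfloor$. To act at a new context, our learners use the first $m$ records, the logged contexts $x_{m+1},\dots,x_{2m-1}$, and the new context, which we rename $x_{2m}$. Let $\hat\mu$ be the empirical distribution of these $2m$ contexts. Its support $\mathcal S$ has at most $n$ elements.

A *partial policy* $u$ is a subset of $\mathcal S\times\mathcal K$ with at most one action per context. Define
$$\hat G(u)=\frac1m\sum_{i=1}^m\mathbb I\{(x_i,k_i)\in u\}\,y_i\,w(x_i,k_i),\qquad \tilde G(u)=\frac1m\sum_{i=m+1}^{2m}r(x_i,u(x_i)),$$
where undefined actions earn zero. Both quantities are additive over disjoint unions.

Each learner selects a partial policy $\hat u$ using only $\hat\mu$ and the first $m$ records. It plays $\hat u(x_{2m})$, or any action if this is undefined. The selection is symmetric in $x_{m+1},\dots,x_{2m}$, so
$$\mathbb E\,R(\hat\pi)-R(h)\le\mathbb E\big[\tilde G(h)-\tilde G(\hat u)\big].\tag{5}$$
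All auxiliary choices in the constructions below are fixed functions of $\hat\mu$.

A pair $(x,k)$ has *level* $j$ if $2^j\le w(x,k)<2^{j+1}$. Let $u^{[j]}$ be the set of level-$j$ pairs of $u$. A family of partial policies is *$(q,c)$-small* if its members use only pairs of weight at most $q$ and, for each $j$, they have at most $\exp(c\,q\,2^{-j}\ln^2n)$ distinct parts $u^{[j]}$.

A *configuration* is a set $\{(z_i,\{a_i,b_i\})\}_{i\le d}$ with distinct contexts and $a_i\neq b_i$. Its weight is defined as for cubes. A family of partial policies *shatters* it if each of the $2^d$ choices of actions is contained in some member.

**Lemma A.2 (Extension).** *Let $0<q\le n$, and suppose every configuration shattered by a family $\mathcal G$ has weight at most $q$. Then there is a map $u\mapsto\bar u$ from $\mathcal G$ to a $(q,26)$-small family such that $\bar u$ contains every pair of $u$ of weight at most $q$.*

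*Proof.* If $\mathcal G$ uses at least two actions at $x$, one-point configurations show that all its actions at $x$ have propensity at least $1/q$. Hence $\mathcal G$ uses at most $n$ actions at any context.

Fix $j\ge0$ with $2^j\le q$, and put $d_j=q2^{-j}$. For $V\subseteq\mathcal G$, let $\Phi(V)$ count the configurations shattered by $V$ in which every action pair contains a level-$j$ action. The empty configuration counts when $V\ne\emptyset$. Counted configurations have at most $d_j$ elements, chosen from fewer than $n^3$ possibilities. Thus $\Phi(\mathcal G)\le n^{3d_j}$.

Write $V_{x,k}=\{u\in V:(x,k)\in u\}$. If $a\ne b$ and $(x,b)$ has level $j$, then
$$\Phi(V_{x,a})+\Phi(V_{x,b})\le\Phi(V).\tag{6}$$
Indeed, a configuration counted for either subfamily avoids $x$ and is counted for $V$. One counted for both is also counted for $V$ after adding $(x,\{a,b\})$.

Let $p_V(x)$ be the level-$j$ action $b$ with $\Phi(V_{x,b})>\Phi(V)/2$, if there is one. It is unique by (6).

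Given $u\in\mathcal G$, start from $V=\mathcal G$. Call $x$ a *mistake* if $u(x)$ is defined and one of the following holds:

- $p_V(x)$ is defined and differs from $u(x)$;
- $p_V(x)$ is undefined and $(x,u(x))$ has level $j$.

While there is a mistake $x$, replace $V$ by $V_{x,u(x)}$. This at least halves $\Phi(V)$, by (6) in the first case and by definition in the second. Since $u$ stays in $V$, there are at most $3d_j\log_2n$ replacements. Each is described by one of at most $n^2$ pairs. The final predictor $p_j^u$ therefore takes at most
$$(1+n^2)^{3d_j\log_2n}\le\exp(13\,d_j\ln^2n)$$
values as $u$ varies.

Let $\bar u(x)=p_j^u(x)$ for the largest $j$ at which this is defined, and leave $\bar u(x)$ undefined if there is none. No mistakes remain, so $\bar u$ contains the required pairs. The part $\bar u^{[j]}$ depends only on the predictors $p^u_{j'}$ with $j'\ge j$. Since $\sum_{j'\ge j}d_{j'}\le2d_j$, the count follows. ∎

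**Lemma A.3 (Concentration).** *Let $\kappa=800\ln^3n$. Suppose that $q\in(0,n]$ and a $(q,60)$-small family $\mathcal U$ are determined by $\hat\mu$. With probability at least $1-n^{-3}$, every $u\in\mathcal U$ satisfies*
$$\Big|\sqrt{\hat G(u)}-\sqrt{\tilde G(u)}\Big|\le\sqrt{\kappa q/n}.$$

*Proof.* Condition on the unordered pairs $\{x_i,x_{m+i}\}$, $i\le m$. This fixes $\hat\mu$, and the orders within the pairs remain independent and uniform. Both $\hat G(u^{[j]})$ and $\tilde G(u^{[j]})$ are then averages of $m$ independent variables in $[0,2^{j+1}]$. They have the same mean $\sum_{(x,k)\in u^{[j]}}\hat\mu(x)r(x,k)$.

For each $j$ with $2^j\le q$, apply Theorem A.1 to both averages with
$$t^2=\frac{2^{j+1}\big(60\,q2^{-j}\ln^2n+6\ln n\big)}{m}\le\frac{132\,q\ln^2n}{m}.$$
For the two averages together, this gives a difference of square roots of at most $t+t'$, where $t'$ is the deviation of $\sqrt{\tilde G(u^{[j]})}$. The summands of $\tilde G$ lie in $[0,1]$, so we may take $t'=2^{-(j+1)/2}t$ with the same failure probability.

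There are $J\le1+\log_2n\le2\ln n$ levels. A union bound over levels and distinct parts gives total failure probability at most $4Jn^{-6}\le n^{-3}$.

For $n\ge8$ we have $m\ge4n/9$ and $6\ln n\le3\ln^2n$, so in fact $t^2\le284\,q\ln^2n/n$. By additivity and the triangle inequality in $\ell_2$ over levels, the squared difference in the statement is at most
$$\frac{284\,q\ln^2n}{n}\sum_{j<J}\big(1+2^{-(j+1)/2}\big)^2\le\frac{284\,q\ln^2n}{n}\,(J+6).$$
This is at most $\kappa q/n$ when $n\ge200$. We assume $n\ge200$ wherever this lemma is used. For $8\le n<200$, the same argument and everything below hold with $\kappa=1500\ln^3n$. ∎

## B Detailed proof of Theorem 4.1

**Part 1.** Fix a cube, a distribution $\mu$ and a learner. Write $\mu_i=\mu(z_i)$ and
$$\Delta_i=\tfrac14\min\big\{1,\sqrt{w_i/(n\mu_i)}\big\},$$
with $\Delta_i=1/4$ if $\mu_i=0$. Define an environment $\mathcal D_\sigma$ with context law $\mu$. At $z_i$, action $a_i$ earns $1/2$ and action $b_i$ earns a Bernoulli reward of mean $1/2+\sigma_i\Delta_i$. All other rewards are zero.

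The witness $h_\sigma$ is optimal at every context. At $z_i$, a wrong decision on whether to play $b_i$ loses at least $\Delta_i$.

If $\sigma$ and $\sigma'$ differ only at $i$, the Kullback-Leibler divergence between the two histories is at most $16n\mu_i\Delta_i^2/w_i\le1$. By Pinsker's inequality, the probability of a wrong decision, averaged over the two environments, is at least $(1-2^{-1/2})/2>0.14$. Averaging over $\sigma$ and summing over $i$ gives
$$\max_\sigma\big[\mathbb E_{\mathcal D_\sigma}R(\hat\pi)-R(h_\sigma)\big]\ge0.14\sum_i\mu_i\Delta_i\ge\mathrm{val}_n(\mu)/30.\tag{7}$$
This proves part 1.

**Part 2.** Replace $B$ by $\min\{B,1\}$, which is still concave and passes the test.

*Step 1: linearization.* Let $\lambda(h)$ be the least number of the form $2^i/n$, $i\ge0$, that is at least $B(h,\hat\mu)$. It takes at most $2+\log_2n$ values. Among hypotheses that agree on $\mathcal S$, keep one with the least $\lambda(h)$. This leaves finitely many hypotheses, and it suffices to compete with them.

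The distribution $\hat\mu$ lies in the relative interior of the simplex on $\mathcal S$. Concavity therefore gives $\varphi_h:\mathcal S\to\mathbb R$ with
$$B(h,\nu)\le\mathbb E_\nu\varphi_h\ \text{ for all $\nu$ on }\mathcal S,\qquad\mathbb E_{\hat\mu}\varphi_h=B(h,\hat\mu).$$
Taking point masses shows that $\varphi_h\ge0$.

Fix a value $\lambda$, and let $\mathcal H_\lambda$ be the retained hypotheses with $\lambda(h)\le\lambda$. Steps 2 and 3 construct estimates $\hat\Delta_\lambda$ such that, with high probability,
$$\big|\hat\Delta_\lambda(h',h)-\big(\tilde G(h')-\tilde G(h)\big)\big|\le L\lambda\quad\text{for all }h,h'\in\mathcal H_\lambda,\tag{8}$$
where $L=C\ln^2n$. If $\lambda>1/(4\ln n)$, the estimate $\hat\Delta_\lambda=0$ suffices. We therefore assume $\lambda\le1/(4\ln n)$.

*Step 2: the cube test bounds shattering.* Put $t_s=2^s\lambda$ for $0\le s\le S$, where $S$ is the largest index with $t_S\le1/(4\ln n)$. Let $h_s$ be the restriction of $h$ to $\{\varphi_h\le t_s\}$, and set
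$$\mathcal G_s=\{h_s:h\in\mathcal H_\lambda\},\qquad q_s=4n\lambda t_s\le n.$$

We claim that every configuration shattered by $\mathcal G_s$ has weight $W\le q_s$. Such a configuration gives a cube whose witnesses lie in $\mathcal H_\lambda$ and have cost at most $t_s$ at every $z_i$. Take $\alpha=\lambda/t_s$ and $\nu=(1-\alpha)\hat\mu+\alpha\nu_0$. Every witness satisfies
$$B(h_\sigma,\nu)\le\mathbb E_\nu\varphi_{h_\sigma}\le\lambda+\alpha t_s=2\lambda.$$
By (1) and (4), $\min\{\alpha,\sqrt{\alpha W/n}\}\le2\lambda$. Since $\alpha\ge4\lambda$, we get $W\le4n\lambda^2/\alpha=q_s$, as claimed.

*Step 3: chaining.* Define a default policy $g_{-1}$ that plays, at each $x$, the action of a hypothesis minimizing $\varphi_h(x)$ over $\mathcal H_\lambda$. Whenever $\mathcal G_s$ uses some action at $x$, it also uses $g_{-1}(x)$.

Call $x$ *contested at stage $s$* if $\mathcal G_s$ uses at least two actions there. All these actions then have weight at most $q_s$. A context contested at one stage is contested at all later stages.

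Apply Lemma A.2 to $\mathcal G_s$. Let $g_s=g_s^h$ equal $\overline{h_s}$ on contested contexts and $g_{-1}$ elsewhere. In both cases,
$$g_s(x)=h(x)\quad\text{whenever }\varphi_h(x)\le t_s.\tag{9}$$

Consider the *links* $g_s\setminus g_{s-1}$ and $g_{s-1}\setminus g_s$. They are supported on contexts contested at stage $s$, and they use only pairs of weight at most $q_s$. Their level-$j$ parts are determined by those of $\overline{h_s}$ and, for $s\geq1$, $\overline{h_{s-1}}$. As $h$ varies, each of the two links therefore ranges over a $(q_s,60)$-small family.

Over all $\lambda$ and $s$ there are at most $2(2+\log_2n)^2\le n^2$ such families. With probability at least $1-1/n$, Lemma A.3 holds for all of them. We work on this event.

Put $p_0=1$ and $p_s=\hat\mu(\varphi_h>t_{s-1})$ for $s\ge1$. Summing a geometric series gives
$$\sum_{s=0}^St_sp_s\le\lambda+4\,\mathbb E_{\hat\mu}\varphi_h\le5\lambda.$$
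By (9), each stage-$s$ link $u$ has $\tilde G(u)\le2p_s$. Hence
$$|\hat G(u)-\tilde G(u)|\le2\sqrt{\tilde G(u)\,\kappa q_s/n}+\kappa q_s/n\le6\sqrt{\kappa\lambda t_sp_s}+4\kappa\lambda t_s.$$
Write $E=\hat G-\tilde G$. Telescoping, Cauchy-Schwarz and $S+1\le2\ln n$ give
$$|E(g_S)-E(g_{-1})|\le12\lambda\sqrt{10\,\kappa\ln n}+\frac{4\kappa\lambda}{\ln n}\le C\lambda\ln^2n.$$
By (9) and Markov's inequality,
$$|\tilde G(g_S)-\tilde G(h)|\le2\lambda/t_S\le16\lambda\ln n.$$
The term $E(g_{-1})$ is the same for all $h\in\mathcal H_\lambda$. So (8) holds with $\hat\Delta_\lambda(h',h)=\hat G(g_S^{h'})-\hat G(g_S^h)$.

*Step 4: selection.* Call $h$ *admissible* if every retained $h'$ satisfies
$$\hat\Delta_\lambda(h',h)+L\lambda\le4L\lambda(h'),\qquad\text{where }\lambda=\max\{\lambda(h),\lambda(h')\}.$$
Let $\hat u$ be an admissible hypothesis, or any hypothesis if none exists.

When (8) holds, a maximizer $h^*$ of $\tilde G(h)-2L\lambda(h)$ is admissible. Indeed, the left side above is at most
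$$\tilde G(h')-\tilde G(h^*)+2L\lambda\le2L\lambda(h')-2L\lambda(h^*)+2L\lambda\le4L\lambda(h').$$
By (8) again, any admissible $\hat u$ satisfies, for every $h$,
$$\tilde G(h)-\tilde G(\hat u)\le4L\lambda(h)\le8L\big(B(h,\hat\mu)+1/n\big).$$
The failure event adds at most $1/n$ to the expectation.

Finally, $\mathbb E\,B(h,\hat\mu)\le B(h,\mu)$. To see this, note that $\mu$ is a countable mixture of the possible values of $\hat\mu$. Apply concavity to finitely many of them and the remainder, discard the nonnegative remainder term, and pass to the limit. Inequality (5) completes the proof. ∎

## C Detailed proof of Theorem 4.2

**Part 1.** Put $q_s=2^s$, $\kappa_s=\kappa q_s/n$ and $S=\lfloor\log_2n\rfloor$. For $0\le s\le S$, let $h_s$ be the restriction of $h$ to $\{x\in\mathcal S:\psi_h(x)\le q_s\}$.

By (2), Lemma A.2 applies to $\{h_s:h\in\mathcal H\}$ with $q=q_s$. Set $g_s=g_s^h=\overline{h_s}$ and $g_{-1}=\emptyset$. Since $\psi_h\ge w_h$, we have $h_s\subseteq g_s$. The links
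$$u_s^+=g_s\setminus g_{s-1},\qquad u_s^-=g_{s-1}\setminus g_s$$
range over $(q_s,60)$-small families. Lemma A.3 holds for all of them with probability at least $1-1/n$.

The learner selects the $g_s^h$,  with $-1\le s\le S$, that maximizes
$$\ell(h,s)=\sum_{i=0}^s\Big[\Big(\sqrt{\hat G(u_i^+)}-\sqrt{\kappa_i}\Big)_+^2-\Big(\sqrt{\hat G(u_i^-)}+\sqrt{\kappa_i}\Big)^2\Big].$$
There are finitely many distinct chains, so a maximizer exists. On the concentration event,
$$0\le\tilde G(g_s)-\ell(h,s)\le4\sum_{i=0}^s\Big[\sqrt{\kappa_i\tilde G(u_i^+)}+\sqrt{\kappa_i\tilde G(u_i^-)}+\kappa_i\Big].\tag{10}$$

Fix $h$ and $\tau$. Let $v$ be the restriction of $h$ to $\{\psi_h\le\tau\}$. Put $v_s=v\cap h_s$ and $v_{-1}=\emptyset$, and define
$$T_s=\tilde G(v\setminus v_s),\qquad e_s=\tilde G(g_s\setminus v_s),\qquad M=\frac1m\sum_{i=m+1}^{2m}\big(r_h\psi_h\mathbb I\{\psi_h\le\tau\}\big)(x_i).$$
Here $T_s$ is the reward of $v$ not yet secured at stage $s$, and $e_s$ is the additional reward earned by the extension. From $v_{s-1}\subseteq v_s\subseteq g_s$ we obtain
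$$\tilde G(g_s)=\tilde G(v)-T_s+e_s,\qquad\tilde G(u_s^+)\le T_{s-1}+e_s,\qquad\tilde G(u_s^-)\le e_{s-1}.$$
A geometric sum also gives $\sum_{i=0}^{S+1}q_iT_{i-1}\le4M$.

Let $s\ge-1$ be the first index with $e_s\ge2T_s$ or $T_s\le\kappa_{s+1}$. We have $s\le S$, because $\kappa_{S+1}\ge1$. Minimality of $s$ gives:

- $e_{i-1}<2T_{i-1}$ and $\kappa_i<T_{i-1}$ for $0\le i\le s$;
- $e_i<2T_i\le2T_{i-1}$ for $0\le i<s$.

The only term of (10) not controlled by these inequalities is $4\sqrt{\kappa_se_s}$, which is at most $e_s/2+8\kappa_s$. Therefore
$$\ell(h,s)\ge\tilde G(v)-(T_s-e_s/2)-C\sum_{i=0}^s\sqrt{\kappa_iT_{i-1}}.$$
Either stopping condition implies $T_s-e_s/2\le\sqrt{\kappa_{s+1}T_s}$. By the choice of $\hat u$, the left inequality in (10) and Cauchy-Schwarz,
$$\tilde G(\hat u)\ge\tilde G(v)-C\sum_{i=0}^{S+1}\sqrt{\kappa_iT_{i-1}}\ge\tilde G(v)-C\ln^2n\,\sqrt{M/n}.$$
Take expectations, use $\mathbb E\sqrt M\le\sqrt{\mathbb EM}$, and add $1/n$ for the failure event. Since $\mathbb E[\tilde G(h)-\tilde G(v)]=\mathbb E_\mu[r_h\mathbb I\{\psi_h>\tau\}]$, inequality (5) yields (3).

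**Part 2.** Put $Z'=\sum_iw_i/\psi_i^2\le Z$ and $\mu(z_i)=w_i/(\psi_i^2Z')$. The condition on $n$ gives $n\mu(z_i)\ge w_i$, so $\mathrm{val}_n(\mu)=Z/\sqrt{nZ'}$. Every witness satisfies $\mathbb E_\mu\psi_{h_\sigma}\le Z/Z'$. The claim follows from (7). ∎

## D Proofs of the corollaries

**Corollary 4.3.** For part 1, the lower bound follows from (7) and (4) with $\alpha=1$. By Cauchy-Schwarz, $\mathrm{val}_n(\mu)\le\sqrt{W/n}$, so the constant guarantee $\sqrt{\mathfrak d(\infty)/n}$ passes the cube test. Theorem 4.1 gives the upper bound, and the term $1/n$ is absorbed when $\mathfrak d(\infty)\ge1$. Otherwise there is no cube, all hypotheses coincide, and the claim is immediate.

For part 2, take a cube whose largest $w_i$ equals $v$. Then $W\le\mathfrak d(v)\le f(v)=\max_i\psi_i$, which is (2). Conversely, suppose $\tilde f(v)<\infty$. A cube with all $w_i\le v$ has $Z\ge W/\tilde f(v)$ for the coefficient $\tilde f(w_h)$. Part 2 of Theorem 4.2 forces $Z\le900$, so $\tilde f(v)\ge\mathfrak d(v)/900$.

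For part 3, if $\mathfrak d(v)<\infty$, apply part 2 with $\tau=f(v)$. Otherwise, for each $n$ there is a cube with all $w_i\le v$ and $W\ge n$. Under $\nu_0$, its witnesses satisfy $w_h\le v$ almost surely. By (4) and (7), the excess risk is at least $1/30$. ∎

**Corollary 4.4.** In both cases $\psi_h\ge w_h$, so it suffices to check (2).

For the prior, take a cube with $d$ contexts and let $i$ maximize $w_i$. Among the $2^{d-1}$ witnesses that play $b_i$ at $z_i$, one has prior mass at most $2^{1-d}$. Hence $\psi_i\ge d\,w_i\ge W$.

For the margin, we may assume $\Psi=\max_i\psi_i<\infty$. Let $\theta_\sigma$ be the parameter of $h_\sigma$, and put $\zeta_i=\xi(z_i,b_i)-\xi(z_i,a_i)$, so that $\|\zeta_i\|\le2$. The quantity $\sigma_i\langle\theta_\sigma,\zeta_i\rangle$ is always nonnegative, and it is at least $4\sqrt{w_i/\Psi}$ when $\sigma_i=1$. Averaging over uniform $\sigma$ gives
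$$\frac{2W}{\sqrt\Psi}\le\mathbb E_\sigma\Big\langle\theta_\sigma,\sum_i\sigma_i\sqrt{w_i}\,\zeta_i\Big\rangle\le\Big(\sum_iw_i\|\zeta_i\|^2\Big)^{1/2}\le2\sqrt W.$$
Thus $W\le\Psi$. ∎
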